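# Sharp Lipschitz certificates for maximum pooling layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity-based Lipschitz bounds for convolutional neural networks (CNNs) pass a quadratic channel weight from layer to layer and force it to be diagonal at every maximum pooling layer. We determine what this restriction costs. For any number of channels, the diagonal certificate overestimates the weighted gain of a pooling layer with window size $\ell$ by a factor of at most $\pi/\sqrt2$ if $\ell=2$, and at most $2\pi/3$ for every $\ell\ge3$. Both constants are sharp. We then give a linear matrix inequality that admits full weights, is never worse, and multiplies the worst-case factor by exactly $\sqrt{1-1/\ell}$. Any further improvement is NP-hard. For $\ell\geq3$, all constants stay the same when the preceding activation function is included.

## 1. Introduction

The Lipschitz constant of a neural network limits how far an input perturbation can move the output. Semidefinite programs (SDPs) built from incremental quadratic constraints (QCs) are among the most accurate tractable ways to bound it (Fazlyab et al., 2019). For CNNs, Pauli et al. (2023a) arrange such an SDP as a chain of linear matrix inequalities (LMIs), linked by matrix weights on the channels. At a maximum pooling layer they take the weight to be diagonal, and they remark that this discards directional information. The restriction persists in later work on Lipschitz-bounded parameterizations (Pauli et al., 2023b) and on general architectures (Pauli et al., 2024a). Other treatments of maximum pooling compute its unweighted Lipschitz constant (Avant and Morgansen, 2021) or split its Jacobian into a constant part and a sign-valued part (Pintore and Després, 2024). To our knowledge, it has not been asked how much the diagonal restriction can lose, or how much of the loss is avoidable.

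Size-independent guarantees are known for related relaxations. Examples are the $\pi/2$ theorems of Nesterov (1998) and Ben-Tal and Nemirovski (2002), the diagonal rescaling of frames by Tselishchev (2025), and the bounds of Wang et al. (2022) for scalar-output networks with one hidden layer. All of these concern choices of signs, whereas pooling selects one of $\ell$ positions in each channel. Closest to our problem is kernel clustering (Khot and Naor, 2009), which corresponds to an output weight of rank one. For centered kernels and $\ell\ge3$, its approximation threshold is $\frac{8\pi}{9}(1-\frac1\ell)$. That result rests on Unique Games hardness and on the propeller conjecture, recently proved by OpenAI (2026); see also Heilman (2026). We use the propeller theorem and the three-direction Gaussian rounding of Khot and Naor. For general weights, the threshold for the squared gain turns out to be larger by exactly $\pi/2$, and our reduction does not use Unique Games.

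Our contributions are the exact worst-case loss of diagonal multipliers, a better LMI, and a proof that this LMI is worst-case optimal among polynomial-time certificates unless P = NP. Section 2 states the problem. Section 3 solves it and inserts the new LMI into the SDP for a whole CNN. Section 4 gives examples, and Section 5 concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_X^2=v^\top Xv$. The set $\mathbb D^c_{\ge0}$ consists of the nonnegative diagonal $c\times c$ matrices, and $e_i$ is a standard basis vector. Expectations over finite sets are uniform unless stated otherwise.

## 2. Problem statement

We consider pooling with $c$ channels over non-overlapping windows of $\ell\ge2$ entries. The shape of a window is irrelevant, so $2\times2$ pooling of images is the case $\ell=4$. A window $v=(v_1,\dots,v_\ell)$, with $v_j\in\mathbb R^c$ and entries $v_{rj}$, is mapped to

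$$\mathcal P_\varphi(v)_r=\max_{j\in[\ell]}\varphi(v_{rj}),\qquad r\in[c].$$

Here $\varphi$ is a fixed nondecreasing function with Lipschitz constant exactly one. The identity gives the plain pooling layer. Choices such as ReLU or $\tanh$ include the preceding activation.

Let $X\succ0$ and $Y\succeq0$. The *weighted gain* $\gamma_\star(X,Y)$ is the smallest $\gamma\ge0$ such that

$$\|\mathcal P_\varphi(v)-\mathcal P_\varphi(v')\|_Y^2\le\gamma^2\sum_{j=1}^\ell\|v_j-v'_j\|_X^2\qquad\forall v,v'.\tag{1}$$

This is incremental $(Q,S,R)$-dissipativity with $Q=-I\otimes Y$, $S=0$, and $R=\gamma^2I\otimes X$. Throughout, we factor $Y=AA^\top$ and $X^{-1}=BB^\top$ with $B$ square. Then $\gamma_\star$ is also the exact Lipschitz constant of the CNN

$$(y_1,\dots,y_\ell)\mapsto A^\top\mathcal P_\varphi(By_1,\dots,By_\ell).\tag{2}$$

The QC of Pauli et al. (2023a) certifies (1) with $\gamma=1$ if

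$$Y\preceq\Sigma\preceq X\quad\text{for some }\Sigma\in\mathbb D^c_{\ge0}.\tag{3}$$

Let $\gamma_{\rm diag}(X,Y)$ be the smallest $\gamma$ for which (3) holds with $\gamma^2X$ in place of $X$.

**Problem 1.** Determine the supremum of $\gamma_{\rm diag}/\gamma_\star$ over all $c$, $X$, and $Y\neq0$. Further, determine the best worst-case ratio that any polynomial-time upper bound on $\gamma_\star$ can achieve.

## 3. Optimal certificates for maximum pooling layers

Set $\vartheta=0$ if $\varphi$ is the identity and $\vartheta=1$ otherwise, and define

$$\beta=1-\frac1\ell,\qquad \rho=\begin{cases}\pi/\sqrt2,&\ell=2,\\ 2\pi/3,&\ell\ge3,\end{cases}\qquad \eta^2=\max\Big\{\beta\rho^2,\ 1+\frac{\vartheta\rho^2}{\ell}\Big\}.$$

We replace (3) by the requirement that there exist $\Sigma,\Theta\in\mathbb D^c_{\ge0}$ with

$$X\succeq\Sigma+\beta\Theta,\qquad\begin{bmatrix}\ell(X-\Sigma)+(1-\vartheta)\Theta&-\Theta\\-\Theta&\Sigma+\Theta-Y\end{bmatrix}\succeq0.\tag{4}$$

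This condition is jointly linear in $(X,Y,\Sigma,\Theta)$, its size does not depend on $\ell$, and it reduces to (3) for $\Theta=0$. It arises from centering the maximum at the window average. Let $\gamma_{\rm cen}(X,Y)$ be the smallest $\gamma$ for which (4) is feasible with $\gamma^2X$ in place of $X$.

**Theorem 1.** *Fix $\ell\geq2$ and $\varphi$.*

*(i) For all $c$, $X$, and $Y$,*

$$\gamma_\star\le\gamma_{\rm cen}\le\gamma_{\rm diag}\le\rho\,\gamma_\star\qquad\text{and}\qquad\gamma_{\rm cen}\le\eta\,\gamma_\star .$$

*(ii) We have $\sup\gamma_{\rm diag}/\gamma_\star=\rho$ and $\sup\gamma_{\rm cen}/\gamma_\star\ge\sqrt\beta\rho$.*

*(iii) For every $1\le\mu<\sqrt\beta\rho$, it is NP-hard to compute a number in $[\gamma_\star,\mu\gamma_\star]$ from rational $X$ and $Y$.*

We always have $\beta\rho^2>1$, and for $\ell\ge3$ we have $(1-2/\ell)\rho^2\ge4\pi^2/27>1$. Hence $\eta=\sqrt\beta\rho$ whenever $\vartheta=0$ or $\ell\ge3$. In these cases Theorem 1 solves Problem 1 completely:

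| Window size $\ell$ | 2 | 3 | 4 | $\ell\to\infty$ |
|---|---|---|---|---|
| Worst-case ratio of (3) | $\pi/\sqrt2\approx2.221$ | $2.094$ | $2.094$ | $2.094$ |
| Worst-case ratio of (4), and hardness threshold | $\pi/2\approx1.571$ | $1.710$ | $\pi/\sqrt3\approx1.814$ | $2.094$ |

If $\ell=2$ and an activation is included, the first row is still exact. For the second row we only prove that the values lie between $\pi/2$ and $\eta=\sqrt{1+\pi^2/4}\approx1.862$.

Sections 3.1 and 3.2 prove (i), Section 3.3 proves (ii), and Section 3.4 proves (iii).

### 3.1. Incremental quadratic constraints for maximum pooling

**Lemma 2.** *If (4) holds, then (1) holds with $\gamma=1$.*

*Proof.* Put $u_j=v_j-v_j'$, $w=\mathcal P_\varphi(v)-\mathcal P_\varphi(v')$, $m=\frac1\ell\sum_ju_j$, and $d_j=u_j-m$. By monotonicity, $\mathcal P_\varphi(v)_r=\varphi(\max_jv_{rj})$. The difference of the two maxima lies between $\min_ju_{rj}$ and $\max_ju_{rj}$, and $\varphi$ scales it by a factor in $[0,1]$. Therefore

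$$w_r\in\operatorname{conv}\{0,u_{r1},\dots,u_{r\ell}\},\tag{5}$$

where the point $0$ can be omitted if $\vartheta=0$.

Since $\sum_kd_{rk}=0$, the number $d_{rj}$ is the inner product of $(d_{rk})_k$ with $e_j-\frac1\ell\mathbf 1$, a vector of squared norm $\beta$. Thus $d_{rj}^2\le\beta\sum_kd_{rk}^2$. The functions $w_r^2$ and $(w_r-m_r)^2$ are convex in $w_r$, so checking the extreme points in (5) gives

$$\sum_j\|u_j\|_\Sigma^2-\|w\|_\Sigma^2\ge0,\qquad \beta\sum_j\|d_j\|_\Theta^2+\vartheta\|m\|_\Theta^2-\|w-m\|_\Theta^2\ge0 .\tag{6}$$

Subtracting both left-hand sides from $\sum_j\|u_j\|_X^2-\|w\|_Y^2$ leaves

$$\sum_jd_j^\top(X-\Sigma-\beta\Theta)d_j+\Big[\ell\, m^\top(X-\Sigma)m-\vartheta\|m\|_\Theta^2+\|w-m\|_\Theta^2+w^\top(\Sigma-Y)w\Big].\tag{7}$$

The bracket is the quadratic form of the block matrix in (4) at $(m,w)$. Hence (7) is nonnegative. ∎

The bound on $d_{rj}^2$ is the inequality of Samuelson (1968). Separating a group into its mean and its deviations also underlies the QCs for GroupSort of Pauli et al. (2024b).

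To compare certificates with the true gain, we define

$$F(\alpha,h)=\max\{0,\alpha h_1,\dots,\alpha h_\ell\},\qquad\alpha\in\mathbb R,\ h\in\mathbb R^\ell .$$

This function is positively homogeneous in each argument, and $|F(\alpha,h)-F(\alpha,h')|\le|\alpha|\|h-h'\|$.

**Lemma 3.** *With both maxima taken over $\|x\|\le1$ and $\sum_j\|y_j\|^2\le1$,*

$$\max\sum_r\max_j\,(Ax)_r(By_j)_r\ \le\ \gamma_\star\ \le\ \max\sum_rF\big((Ax)_r,((By_j)_r)_j\big).$$

*Proof.* Substitute $u_j=By_j$, so that $\|u_j\|_X=\|y_j\|$, and use $\|w\|_Y=\max_{\|x\|\le1}(Ax)^\top w$. The upper bound then follows from (5).

For the lower bound, fix a selection $\sigma:[c]\to[\ell]$ and a point $t$ at which $\varphi$ is differentiable. Let $v'_{rj}=t$ if $j=\sigma(r)$ and $v'_{rj}=t-1$ otherwise. Apply (1) to $v=v'+\epsilon u$ and let $\epsilon\to0$. Since $\sup_t\varphi'(t)=1$, we obtain

$$\big\|(u_{r\sigma(r)})_r\big\|_Y^2\le\gamma_\star^2\sum_j\|u_j\|_X^2\qquad\forall u,\sigma.\tag{8}$$

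Now choose $\sigma(r)$ to maximize $(Ax)_ru_{rj}$ over $j$. ∎

### 3.2. Upper bounds on the conservatism

Both approximation guarantees follow from one inequality, which allows a full weight on the window average and a diagonal weight on the remainder.

**Proposition 4.** *There is $T\in\mathbb D^c_{\ge0}$ with $T\preceq X$ such that*

$$\|m+e\|_Y^2\le\gamma_\star^2\big(\ell\|m\|_X^2+\rho^2\|e\|_T^2\big)\qquad\forall m,e\in\mathbb R^c.\tag{9}$$

*Proof.* Consider the following SDP in a scalar $\lambda$ and a diagonal matrix $D$:

$$\inf\lambda\quad\text{s.t.}\quad D\succeq BB^\top,\qquad A^\top\big(\ell^{-1}BB^\top+\rho^{-2}D\big)A\preceq\lambda I.\tag{10}$$

It is strictly feasible. By duality, its value is the supremum of

$$\nu=\ell^{-1}\operatorname{tr}(B^\top AZA^\top B)+\rho^{-2}\operatorname{tr}(B^\top HH^\top B)$$

over $Z\succeq0$ and $H\in\mathbb R^{c\times c}$ with $\operatorname{tr}Z=1$ and $(HH^\top)_{rr}=(AZA^\top)_{rr}$ for all $r$. We fix such a pair and show that $\nu\le\gamma_\star^2$.

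Choose $q_1,\dots,q_\ell\in\mathbb R^2$ as follows. For $\ell=2$, take two opposite vectors of length $1/\sqrt2$. For $\ell\ge3$, take three vectors of length $1/\sqrt3$ at mutual angles $2\pi/3$, and let the others be zero. Then $\sum_j\|q_j\|^2=1$. For a standard Gaussian $\zeta\in\mathbb R^2$, polar coordinates show that $\mathbb E\max_j\zeta^\top q_j$ equals $1/\sqrt\pi$ and $3/(2\sqrt{2\pi})$, respectively. In both cases,

$$\sqrt{2/\pi}\ \,\mathbb E\max_j\zeta^\top q_j=1/\rho.\tag{11}$$

Put $J=B^\top H$. Draw $x\sim\mathcal N(0,Z)$ and an independent $c\times2$ matrix $\Xi$ of independent standard Gaussians, and set

$$y_j=\ell^{-1}B^\top Ax+\rho^{-1}J\,\Xi\, q_j .$$

Then $\mathbb E\|x\|^2=1$ and $\mathbb E\sum_j\|y_j\|^2=\nu$.

Let $s_r$ and $t_r$ be the norms of the $r$-th rows of $H$ and $BJ$. The variable $(Ax)_r$ has standard deviation $s_r$. The $r$-th row of $BJ\Xi$ is distributed as $t_r\zeta^\top$ and is independent of $x$. By the symmetry of $\zeta$ and (11),

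$$\mathbb E\sum_r\max_j\,(Ax)_r(By_j)_r=\ell^{-1}\mathbb E\|B^\top Ax\|^2+\rho^{-2}\sum_rs_rt_r\ \ge\ \nu,$$

where the last step uses $\sum_rs_rt_r\ge\operatorname{tr}(H^\top BJ)=\operatorname{tr}(B^\top HH^\top B)$. By Lemma 3, homogeneity, and the Cauchy–Schwarz inequality, the left-hand side is at most $\gamma_\star\sqrt\nu$. Thus $\nu\le\gamma_\star^2$.

Consequently, (10) has a feasible $D$ for every $\lambda>\gamma_\star^2$, and $T=D^{-1}$ satisfies $0\prec T\preceq X$. The matrix $[\,\ell^{-1/2}A^\top B\ \ \ \rho^{-1}A^\top D^{1/2}\,]$ has norm at most $\sqrt\lambda$. Applying it to the vector $(\sqrt\ell B^{-1}m,\ \rho D^{-1/2}e)$ gives (9) with $\lambda$ in place of $\gamma_\star^2$. Let $\lambda\downarrow\gamma_\star^2$ along a sequence on which $T$ converges. ∎

*Proof of Theorem 1(i).* Lemma 2 gives $\gamma_\star\le\gamma_{\rm cen}$, and the choice $\Theta=0$ gives $\gamma_{\rm cen}\le\gamma_{\rm diag}$. Setting $m=0$ in (9) yields $Y\preceq\rho^2\gamma_\star^2T\preceq\rho^2\gamma_\star^2X$, so $\gamma_{\rm diag}\le\rho\gamma_\star$.

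For the last claim, replace $X$ by $\eta^2\gamma_\star^2X$ in (4), and take $\Sigma=0$ and $\Theta=\rho^2\gamma_\star^2T$. The first LMI holds because $\eta^2\ge\beta\rho^2$. The bracket in (7) is at least

$$\gamma_\star^2\big((\ell\eta^2-\vartheta\rho^2)\|m\|_X^2+\rho^2\|w-m\|_T^2\big)-\|w\|_Y^2 .$$

Since $\ell\eta^2-\vartheta\rho^2\ge\ell$, this is nonnegative by (9). ∎

### 3.3. Sharpness of the bounds

We use the following form of the propeller theorem (OpenAI, 2026; Heilman, 2026, Theorems 1.1 and 1.3): *every centered Gaussian vector $(g_1,\dots,g_k)$ satisfies $(\mathbb E\max_jg_j)^2\le\frac9{8\pi}\sum_j\mathbb Eg_j^2$.* The case $k\le4$ is due to Heilman et al. (2013).

Let $g_0\in\mathbb R$ and $g\in\mathbb R^\ell$ be independent centered Gaussians with $\mathbb Eg_0^2\le1$ and $\mathbb E\|g\|^2\le1$. Then

$$\mathbb EF(g_0,g)=\mathbb E|g_0|\cdot\mathbb E\max\{0,g_1,\dots,g_\ell\}\le1/\rho.\tag{12}$$

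For $\ell\ge3$, this is the propeller theorem applied to $(0,g)$. For $\ell=2$, it follows from $\mathbb E\max\{0,g_1,g_2\}\le\mathbb Eg_1^++\mathbb Eg_2^+\le1/\sqrt\pi$. The 2026 preprints are therefore needed only for the lower bounds with $\ell\ge4$.

All our extremal weights come from pairs of subspaces. Let $\Omega$ be a finite set of channels, and let $\mathcal A,\mathcal B\subseteq\mathbb R^\Omega$ be nonzero subspaces with orthogonal projectors $E_{\mathcal A},E_{\mathcal B}$. We call $(f,h)\in\mathcal A\times\mathcal B^\ell$ *admissible* if $\mathbb E_\Omega f^2\le1$ and $\mathbb E_\Omega\sum_jh_j^2\le1$.

**Lemma 5.** *Let $\delta>0$, $Y=E_{\mathcal A}$, and $X=E_{\mathcal B}+\delta^{-2}(I-E_{\mathcal B})$. With both maxima taken over admissible pairs,*

$$\max\mathbb E_\Omega\max_jfh_j\ \le\ \gamma_\star\ \le\ \max\mathbb E_\Omega F(f,h)+\delta .$$

*Proof.* Apply Lemma 3 with $A=E_{\mathcal A}$ and $B=E_{\mathcal B}+\delta(I-E_{\mathcal B})$, and put $f=\sqrt{|\Omega|}E_{\mathcal A}x$ and $h_j=\sqrt{|\Omega|}E_{\mathcal B}y_j$. For the lower bound, restrict to $y_j\in\mathcal B$. In the upper bound, dropping the term $\delta(I-E_{\mathcal B})$ changes the objective by at most $\delta$, by the Lipschitz property of $F$ and the Cauchy–Schwarz inequality. ∎

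*Proof of Theorem 1(ii).* Let $a$ and $b$ be independent and uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. For $\|x\|\le1$ and $\sum_j\|y_j\|^2\le1$, homogeneity and (12) give

$$\mathbb EF\big(a^\top x,(b^\top y_j)_j\big)\le\frac1\rho\cdot\frac{n}{(\mathbb E\|\zeta\|)^2},\qquad\zeta\sim\mathcal N(0,I_n).$$

Fix $n$ so large that the right-hand side is below $1/\rho+\delta$.

Next, approximate the uniform distribution on the sphere weakly by uniform distributions on finite multisets $M$ of the sphere. By symmetrizing, we can take each $M$ invariant under signed coordinate permutations, so that $\mathbb E_{a\in M}\,aa^\top=I$. The integrands above are bounded and Lipschitz in $(a,b)$, uniformly in $x$ and $y$. Hence the bound $1/\rho+\delta$ holds for all $x,y$ with a suitable $M$ in place of the sphere.

Let $\Omega=M\times M$ and $c=|\Omega|$. Let $U,V\in\mathbb R^{c\times n}$ have the rows $a^\top/\sqrt c$ and $b^\top/\sqrt c$ in channel $(a,b)$. Both matrices have orthonormal columns. Taking their column spaces as $\mathcal A$ and $\mathcal B$ in Lemma 5 gives

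$$\gamma_\star\le1/\rho+2\delta.\tag{13}$$

All rows of $U$ and $V$ have the same norm, so

$$\operatorname{tr}(U^\top\Sigma U)=\operatorname{tr}(V^\top\Sigma V)\quad\text{for every diagonal }\Sigma.\tag{14}$$

If $Y\preceq\Sigma\preceq\gamma^2X$, the left-hand side of (14) is at least $n$ and the right-hand side is at most $\gamma^2n$. Thus $\gamma_{\rm diag}\ge1$. Finally, (4) implies $Y\preceq\Sigma+\Theta\preceq X/\beta$, so that $\gamma_{\rm cen}\ge\sqrt\beta\,\gamma_{\rm diag}$. Let $\delta\to0$. ∎

### 3.4. Optimality among polynomial-time certificates

Our reduction follows the subspace approach of Guruswami et al. (2016) and Briët et al. (2015). The soundness statement of the latter controls the *mean* of the largest entries of the blocks of a vector, which leaves room for vectors concentrated on a few blocks. Our objective is bilinear, so two such vectors could reinforce each other. We therefore need control of the *mean square*.

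**Lemma 6.** *For every $\epsilon>0$ there is $n$ such that the following is NP-hard. Given a finite set $\mathcal T$ and a rational basis of a subspace $\mathcal H\subseteq(\mathbb R^n)^{\mathcal T}$, distinguish between:*

- *Yes: some $z\in\mathcal H$ has a standard basis vector in every block $z_\tau$.*
- *No: every $z\in\mathcal H$ satisfies $\mathbb E_\tau\|z_\tau\|_\infty^2\le\epsilon^2\,\mathbb E_\tau\|z_\tau\|^2$.*

Appendix 1 derives this from the PCP theorem.

Next, let $\xi\in\{\pm1\}^n$ and $\omega\in[\ell]^n$ be independent and uniform. Let $\psi_1,\dots,\psi_{\ell-1}$ be a basis of the mean-zero functions on $[\ell]$ that is orthonormal for the uniform distribution. For $x,y^{jk}\in\mathbb R^n$, define

$$f=\sum_ix_i\xi_i,\qquad h_j=\sum_{i,k}y^{jk}_i\,\xi_i\,\psi_k(\omega_i),\qquad j\in[\ell].\tag{15}$$

We stack all $y^{jk}$ into one vector $y$. Then $\mathbb Ef^2=\|x\|^2$, $\mathbb E\|h\|^2=\|y\|^2$, and $\mathbb Efh_j=0$. Thus $f$ and $h$ share the signs $\xi_i$ but are uncorrelated.

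**Lemma 7.** *For every $\delta>0$ there is $K$, depending only on $\delta$ and $\ell$, such that*

$$\mathbb EF(f,h)\le(1/\rho+\delta)\|x\|\|y\|+K\big(\|x\|_\infty\|y\|+\|x\|\|y\|_\infty\big).$$

The proof is a central limit argument, given in Appendix 2.

*Proof of Theorem 1(iii).* Fix a rational $\delta>0$ with $\mu(1/\rho+4\delta)<\sqrt\beta$. Take $K\geq1$ from Lemma 7 and an instance of Lemma 6 with $\epsilon=\delta/K$. We may assume that $\mathcal H\neq\{0\}$.

On $\Omega=\mathcal T\times\{\pm1\}^n\times[\ell]^n$, let $\mathcal A$ consist of the functions $\sum_iz_{\tau i}\xi_i$ with $z\in\mathcal H$. Let $\mathcal B$ be spanned by the functions $\sum_iz_{\tau i}\xi_i\psi(\omega_i)$ with $z\in\mathcal H$ and $\psi$ of mean zero. Both spaces have rational bases, and $n$ is a constant. The weights of Lemma 5 are therefore rational and computable in polynomial time.

In the Yes case, let $z_\tau=e_{i(\tau)}$. The pair

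$$f=\xi_{i(\tau)},\qquad h_j=\beta^{-1/2}\,\xi_{i(\tau)}\big(\mathbf 1[\omega_{i(\tau)}=j]-1/\ell\big)$$

is admissible and satisfies $\max_jfh_j=\sqrt\beta$ everywhere. Hence $\gamma_\star\ge\sqrt\beta$.

In the No case, an admissible pair has the form (15) on each block $\tau$, with coefficients $x,y^{jk}\in\mathcal H$ that satisfy $\mathbb E_\tau\|x_\tau\|^2\le1$ and $\mathbb E_\tau\|y_\tau\|^2\le1$. Applying the No condition to $x$, and summing it over the $y^{jk}$, gives $\mathbb E_\tau\|x_\tau\|_\infty^2\le\epsilon^2$ and $\mathbb E_\tau\|y_\tau\|_\infty^2\le\epsilon^2$. We average Lemma 7 over $\tau$ and use the Cauchy–Schwarz inequality to obtain

$$\mathbb E_\Omega F(f,h)\le1/\rho+\delta+2K\epsilon .$$

Lemma 5 now gives $\gamma_\star\le1/\rho+4\delta<\sqrt\beta/\mu$. Any number in $[\gamma_\star,\mu\gamma_\star]$ thus separates the two cases. ∎

### 3.5. Semidefinite program for CNNs with maximum pooling

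Consider a 1D CNN with $p$ blocks, followed by flattening and a linear layer $W$. Block $i$ consists of a convolution and a layer $\mathcal P_{\varphi_i}$ with window size $\ell_i$ and constants $\rho_i,\eta_i$. As in Pauli et al. (2023a), we realize the convolution in state space with zero initial state. Let $G_i$ be the matrix that maps the increments of (state, input) to those of (next state, output). We impose

$$\begin{bmatrix}P_i&0\\0&Y_{i-1}\end{bmatrix}\succeq G_i^\top\begin{bmatrix}P_i&0\\0&X_i\end{bmatrix}G_i\quad(i\in[p]),\qquad Y_0=\Gamma^2I,\qquad I\otimes Y_p\succeq W^\top W,\tag{16}$$

with $P_i\succeq0$, $X_i\succ0$, and $Y_i\succeq0$.

Let $\Gamma_{\rm diag}$ and $\Gamma_{\rm cen}$ be the infima of $\Gamma$ when every pair $(X_i,Y_i)$ also satisfies (3) or (4), respectively. Both are computed by SDPs. Let $\Gamma_\star$ be the infimum under the exact conditions $\gamma_\star(X_i,Y_i)\le1$. It is the best bound that any treatment of the layers $\mathcal P_{\varphi_i}$ can deliver within (16).

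**Corollary 8.** *The CNN is $\Gamma_\star$-Lipschitz, and*

$$\Gamma_\star\le\Gamma_{\rm cen}\le\Gamma_{\rm diag}\le\Gamma_\star\prod_{i=1}^p\rho_i,\qquad\Gamma_{\rm cen}\le\Gamma_\star\prod_{i=1}^p\eta_i .$$

*For every choice of $p$, $\ell_i$, and $\varphi_i$, the factor $\prod_i\rho_i$ is sharp.*

The proof is in Appendix 3. Since $\eta_i<\rho_i$, the improvement of $\Gamma_{\rm cen}$ over $\Gamma_{\rm diag}$ can be exponential in the depth. We do not claim that $\Gamma_\star$ is close to the true Lipschitz constant of a deep CNN.

**Remark 9.** Up to strictness of the definiteness constraints, $\Gamma_{\rm diag}$ is the bound of Pauli et al. (2023a) for this architecture. Their dissipation inequality contains $-\|w\|_\Sigma^2+2w^\top\Lambda(w-y)$ where (16) has $-\|y\|_{X_i}^2$. Here $y$ is the increment of the convolution output, $w$ is free, and $\Lambda$ is the activation multiplier. Setting $w=y$ gives (16) with $X_i=\Sigma$. Conversely, $\Lambda=\Sigma$ turns their expression into $\|w-y\|_\Sigma^2-\|y\|_\Sigma^2$. In particular, the activation multiplier brings no benefit once the pooling weight is diagonal.

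## 4. Examples

### 4.1. Equal weights

Pauli et al. (2023a) state that maximum pooling requires a diagonal multiplier. For the equal input and output weights of their QC, this is correct. Suppose that $\gamma_\star(X,X)\le1$. In (8), let channel $r$ select position 1, let all other channels select position 2, and set $u_j=0$ for $j\geq2$. With $u_1=e_r+te_s$ and $s\ne r$, we obtain $0\le2tX_{rs}+t^2X_{ss}$ for all $t$, so $X_{rs}=0$. The advantage of (4) comes from letting the two weights differ.

### 4.2. A network with two channels

Take (2) with $c=\ell=2$ and

$$B=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad A^\top=\begin{bmatrix}1&-1\end{bmatrix}.$$

On the eigenvectors $(1,1)$ and $(1,-1)$, the matrix $X$ has eigenvalues $1/9$ and $1$, and $Y$ has eigenvalues $0$ and $2$. A diagonal quadratic form takes the same value on both vectors, which gives $\gamma_{\rm diag}=\sqrt{18}\approx4.243$.

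In (4), replace $X$ by $\gamma^2X$ and choose $\Sigma=0$ and $\Theta=\theta I$ with $\theta=2\gamma^2/9$. The first LMI holds, and the second splits into

$$\begin{bmatrix}(2-\vartheta)\theta&-\theta\\-\theta&\theta\end{bmatrix}\succeq0,\qquad\begin{bmatrix}(10-\vartheta)\theta&-\theta\\-\theta&\theta-2\end{bmatrix}\succeq0 .$$

These hold for $\gamma=\sqrt{10}\approx3.162$ without an activation, and for $\gamma=\sqrt{81/8}\approx3.182$ with one. Letting the two channels select different positions in (8) gives $\gamma_\star\ge\|(2,1,-1,-2)\|=\sqrt{10}$. The new bound is therefore exact for plain pooling and within 1% with ReLU. The diagonal bound is about a third too large in both cases.

## 5. Conclusion and future work

Diagonal multipliers cost at most a factor $2\pi/3$ per maximum pooling layer, or $\pi/\sqrt2$ for windows of size two, regardless of the number of channels. The LMI (4) removes as much of this worst-case loss as polynomial time allows, unless P = NP. The exact threshold for $\ell=2$ with an included activation remains open. So do the corresponding questions for overlapping windows and for weights that couple different time steps.

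## Appendix

### Appendix 1: Proof of Lemma 6

We use the following form of the PCP theorem (Feige, 1998, Proposition 2.1.2). Consider 3CNF formulas with three distinct variables in each clause. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses. We call the latter *far*. The use of weighted labelings and added trivial constraints in Step 1 is modeled on Dinur and Steurer (2014).

**Step 1: Single clauses.** The *labels* of a clause $C$ are its seven satisfying assignments. Consider $z=(z_C)_C$ with $z_C\in\mathbb R^7$. For a set $S$ of variables of $C$, let $z_C|_S$ be the vector, indexed by assignments to $S$, that sums the entries of $z_C$ over the labels with that restriction.

Draw $C$ uniformly. With probability $1/2$ let $S=\emptyset$, and otherwise let $S$ consist of one uniformly chosen variable of $C$. Draw $C'$ uniformly among the clauses containing $S$. Given $S$, the clauses $C$ and $C'$ are independent and identically distributed, so $C'$ is also uniform. Define

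$$\mathcal E_0(z)=\mathbb E\,\big\|z_C|_S-z_{C'}|_S\big\|^2,\qquad K_0=1+12/\epsilon_0 .$$

We claim that if the formula is far and every $z_C$ has at most one nonzero entry, then

$$\mathbb E_C\|z_C\|^2\le K_0\,\mathcal E_0(z).\tag{17}$$

Write $z_C=s_Ce_{i(C)}$, and let $\mathcal D$ be the event that $i(C)$ and $i(C')$ disagree on $S$. Give each variable its majority value among the labels $i(C)$ of the clauses containing it. This assignment violates at least a fraction $\epsilon_0$ of the clauses, so $i(C)$ disagrees with it on $S$ with probability at least $\epsilon_0/6$. If a variable has minority fraction $q\le1/2$, then the conditional probability of $\mathcal D$ given that variable is $2q(1-q)\ge q$. Hence $\Pr(\mathcal D)\ge\epsilon_0/6$.

The events $S=\emptyset$ and $\mathcal D$ are disjoint, and their contributions give

$$\mathcal E_0(z)\ge\operatorname{Var}(s)+2\,\mathbb E[s_C^2\mathbf 1_{\mathcal D}].$$

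It follows that $(\mathbb Es)^2\Pr(\mathcal D)\le2\,\mathbb E[s_C^2\mathbf 1_{\mathcal D}]+2\operatorname{Var}(s)\le2\mathcal E_0(z)$. Since $\mathbb Es^2=(\mathbb Es)^2+\operatorname{Var}(s)$, this proves (17).

**Step 2: The subspace.** Fix an integer $N\ge2$ and put $k=N^{4N+1}$. Let $\mathcal T$ be the set of $k$-tuples of clauses. The labels of a tuple are all $n=7^k$ tuples of labels of its clauses. We write $\|z\|_{\mathcal T}^2=\mathbb E_\tau\|z_\tau\|^2$.

For $t\in[k]$, fixing the clauses and labels in all coordinates except $t$ turns $z$ into a vector as in Step 1, which we call a *$t$-fiber*. Let $\mathcal E_t(z)$ be $\mathcal E_0$ of this fiber, summed over the fixed labels and averaged over the fixed clauses. Set

$$\mathcal E=\frac1k\sum_{t=1}^k\mathcal E_t,\qquad\mathcal H=\{z:\mathcal E(z)=0\}.$$

The form $\mathcal E$ is rational and positive semidefinite, and $k$ is a constant. A rational basis of $\mathcal H$ is therefore computable in polynomial time. If the formula has a satisfying assignment, the indicator vectors of its restrictions form an element of $\mathcal H$, which is the Yes case.

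Each $\mathcal E_t(z)$ has the form $\mathbb E\|\Pi z_\tau-\Pi'z_{\tau'}\|^2$. Here $\tau$ and $\tau'$ are each uniform, and $\Pi,\Pi'$ are zero-one matrices with a single one per column and at most seven ones per row. Expanding the associated bilinear form into four terms gives

$$|\mathcal E_t(z,z')|\le28\,\|z\|_{\mathcal T}\|z'\|_{\mathcal T},\qquad|\mathcal E_t(z,z')|\le28\big(\mathbb E_\tau\|z_\tau\|_1^2\big)^{1/2}\big(\mathbb E_\tau\|z'_\tau\|_\infty^2\big)^{1/2}.\tag{18}$$

The same bounds hold for $\mathcal E$.

**Step 3: The large entries nearly satisfy the constraints.** Let the formula be far, and let $z\in\mathcal H$ with $\|z\|_{\mathcal T}=1$. For $R\in\{N,N^2,\dots,N^N\}$, split $z=z^{\rm hi}+z^{\rm mid}+z^{\rm lo}$. The part $z^{\rm hi}$ keeps the entries with $|z_{\tau i}|>\|z_\tau\|/R$, and $z^{\rm lo}$ keeps those with $|z_{\tau i}|\le\|z_\tau\|/(RN)$.

The $N$ possible middle parts have disjoint supports, so we can fix $R$ with $\|z^{\rm mid}\|_{\mathcal T}^2\le1/N$. Each block of $z^{\rm hi}$ has at most $R^2$ nonzero entries, whence $\|z^{\rm hi}_\tau\|_1\le R\|z_\tau\|$. Since $z$ lies in the kernel of $\mathcal E$, (18) yields

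$$\mathcal E(z^{\rm hi})=-\mathcal E(z^{\rm hi},z^{\rm mid})-\mathcal E(z^{\rm hi},z^{\rm lo})\le28(N^{-1/2}+N^{-1})\le56N^{-1/2}.\tag{19}$$

**Step 4: The large entries carry little mass.** Obtain $z^{(t)}$ from $z^{\rm hi}$ by erasing every block whose support contains two labels that differ only in coordinate $t$. A block is erased for at most $R^4$ values of $t$, so

$$\frac1k\sum_t\|z^{\rm hi}-z^{(t)}\|_{\mathcal T}^2\le\frac{R^4}k\le\frac1N.\tag{20}$$

Every $t$-fiber of $z^{(t)}$ has at most one nonzero entry per clause. Applying (17) to all these fibers, and then (18), gives

$$\|z^{(t)}\|_{\mathcal T}^2\le K_0\mathcal E_t(z^{(t)})\le2K_0\mathcal E_t(z^{\rm hi})+56K_0\|z^{\rm hi}-z^{(t)}\|_{\mathcal T}^2 .$$

Add $\|z^{\rm hi}-z^{(t)}\|_{\mathcal T}^2$ to both sides and average over $t$. By (19) and (20),

$$\|z^{\rm hi}\|_{\mathcal T}^2\le112K_0N^{-1/2}+(56K_0+1)N^{-1}.$$

Finally, $\mathbb E_\tau\|z_\tau\|_\infty^2\le\|z^{\rm hi}\|_{\mathcal T}^2+N^{-2}$. This is at most $\epsilon^2$ once $N$ is large in terms of $\epsilon$ and $\epsilon_0$, which is the No case. ∎

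### Appendix 2: Proof of Lemma 7

By homogeneity we may assume $\|x\|=\|y\|=1$. Then $\mathbb EF(f,h)\le\mathbb E|f|\|h\|\le1$. If the claim fails for $K=1,2,\dots$, there is a sequence of instances, possibly with varying $n$, such that

$$\mathbb EF(f,h)>1/\rho+\delta\qquad\text{and}\qquad\|x\|_\infty+\|y\|_\infty\to0 .$$

Pass to a subsequence on which the covariance of $h$ converges. By (15), $(f,h)$ is a sum over $i$ of independent centered vectors whose norms tend to zero uniformly. The Lindeberg–Feller theorem shows that $(f,h)$ converges in distribution to a centered Gaussian vector $(g_0,g)$ with the limiting covariance. Since $\mathbb Efh_j=0$, the limits $g_0$ and $g$ are independent.

We have $0\le F(f,h)\le\frac12(f^2+\|h\|^2)$. The right-hand side has mean one both along the sequence and in the limit, so it is uniformly integrable. Thus $\mathbb EF(f,h)\to\mathbb EF(g_0,g)$, which is at most $1/\rho$ by (12). This is a contradiction. ∎

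### Appendix 3: Proof of Corollary 8

Sum the first inequality in (16) over time. The storage terms telescope, so the $X_i$-weighted energy of the output increment of the convolution is at most the $Y_{i-1}$-weighted energy of its input increment. Chaining these bounds with (1) over all windows and blocks shows that the CNN is $\Gamma_\star$-Lipschitz. Lemma 2 and the choice $\Theta=0$ give $\Gamma_\star\le\Gamma_{\rm cen}\le\Gamma_{\rm diag}$.

Next, take a feasible point for $\Gamma_\star$ and multiply $P_i$, $X_i$, and $Y_{i-1}$ by $\prod_{j\ge i}\rho_j^2$. This preserves (16), with $\Gamma$ multiplied by $\prod_j\rho_j$. It also enlarges $X_i$ by the factor $\rho_i^2$ relative to $Y_i$, so every pair satisfies (3) by Theorem 1(i). The same argument with $\eta_j$ gives (4).

For sharpness, take $U$, $V$, and $X$ from the proof of Theorem 1(ii), with $n$ and $M$ chosen so that (13) holds for all $p$ layers. Use convolutions of kernel size one, so that there are no states, with

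$$G_1=V,\qquad G_i=VU^\top\ \ (i\ge2),\qquad W=U^\top,$$

and let the input length be $\prod_i\ell_i$. Put $t_i=\prod_{j>i}(1/\rho_j+2\delta)^2$. The choice $X_i=t_{i-1}X$, $Y_i=t_iUU^\top$ for $i\in[p]$ is feasible for $\Gamma_\star$ with $\Gamma^2=t_0$. Hence $\Gamma_\star\le\prod_j(1/\rho_j+2\delta)$.

At any feasible point for $\Gamma_{\rm diag}$, (3) and (14) give $\operatorname{tr}(U^\top Y_iU)\le\operatorname{tr}(V^\top X_iV)$. Together with (16), this yields

$$n\le\operatorname{tr}(U^\top Y_pU)\le\operatorname{tr}(V^\top X_pV)\le\dots\le\operatorname{tr}(U^\top Y_1U)\le\operatorname{tr}(V^\top X_1V)\le\Gamma^2n .$$

Thus $\Gamma_{\rm diag}\ge1$, and letting $\delta\to0$ completes the proof. ∎
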